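# Optimal Individual Fairness from a Black Box: The Cost Is the Distance to a Euclidean Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing makes any model individually fair, but it may destroy utility that another fair model would keep. We ask how many queries to a black-box model it takes to be exactly fair *and* within $\epsilon$ of the best fair model. For every norm on $\mathbb R^d$, the answer is governed by the Banach–Mazur distance $\Delta$ from that norm to a Euclidean one.

For Euclidean metrics and any log-concave population, the number of queries is independent of the dimension. For general norms and smooth populations, $d^{\mathrm{poly}(\Delta/\epsilon)}$ queries suffice. Conversely, for every norm, any algorithm needs $\exp(\tilde\Omega(\Delta^{1/4}))$ queries, even if it is adaptive, the population is a known Gaussian, and $\epsilon=1/10$. Among weighted $L^p$ metrics, $p=2$ therefore has dimension-free query complexity, and every other $p$ requires $\exp(d^{\Omega(1)})$ queries.

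## 1 Introduction

A model is individually fair if it gives nearby people nearby distributions over outcomes. Dwork et al. [2012] posed this requirement together with an optimization problem: among all fair models, find one of least expected loss. Their linear program has variables for every possible individual, so it cannot be written down when individuals are described by many features.

Yeom and Fredrikson [2020] showed that fairness alone is easy to obtain in high dimension. Adding suitable noise to the input of any classifier makes it fair under a given weighted $L^p$ metric. They point out that they have no corresponding theorem on utility, and in general none holds. Suppose that the population is standard Gaussian and the classifier accepts exactly the points of Euclidean length at most $1.01\sqrt d$. The constant model "accept" is fair and agrees with this classifier on almost everyone. Their Gaussian mechanism for the standard $L^2$ metric moves a typical point to length about $1.08\sqrt d$, and so rejects almost everyone.

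We study the problem that remains, which is to solve the program of Dwork et al. by post-processing a black box.

In Section 4, we introduce *audited smoothing*. It improves the model by boosting, smooths the result, and returns a default label when a random local audit fails. The resulting model is exactly fair at every pair of points, and its loss is within $\epsilon$ of that of the best fair model of any form. The mechanism handles any number of classes and any bounded loss, and it accesses the population only through a Gaussian denoiser. For Euclidean metrics, its number of queries does not depend on $d$.

In Section 5, we show that distance from Euclidean geometry obstructs *every* algorithm. The lower bound holds for each individual norm and for every population that is spread out at the scale of that norm. It allows adaptive queries and unlimited computation.

Finally, Section 6 combines the two bounds. For a fixed number of classes and fixed accuracy, optimal post-processing under smooth populations has quasi-polynomial query complexity if and only if $\Delta$ is polylogarithmic in $d$. We also show that some assumption on the population is necessary, even for Euclidean metrics.

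## 2 Related Work

Rothblum and Yona [2018] make fair learning tractable by requiring fairness only approximately and on most pairs. Petersen et al. [2021] post-process predictions on a finite similarity graph using a Laplacian penalty. Our Euclidean penalty is also pairwise, but our guarantee covers all of $\mathbb R^d$.

Cohen et al. [2019] analyzed Gaussian smoothing for adversarial robustness, and Salman et al. [2020] combined it with a denoiser. Blum et al. [2020] and Yang et al. [2020] proved limits on smoothing for $p>2$, and the latter identified cotype as an obstruction. Lemma 8 below is a statement of this kind. Their results concern additive noise, whereas Theorem 7 concerns arbitrary algorithms and also covers $p<2$.

Local Lipschitz filters [Jha and Raskhodnikova, 2013; Awasthi et al., 2015] repair a function on a discrete grid. For bounded-range functions, Lange et al. [2025] give filters whose error is within a factor of two of optimal, with query complexity growing with the dimension. They also prove nearly matching lower bounds on the hypercube, for filters that must preserve a Lipschitz input at every point. We borrow from this literature the idea of splicing two functions together. Our lower bound needs only accuracy on average, and it applies to all norms.

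Lange and Vasilyan [2025] learn robust classifiers by optimizing under noise-sensitivity constraints and then correcting locally, and Section 4 follows the same two-stage plan. Lange et al. [2026] study agnostic proper learning of Lipschitz functions, the sample-based counterpart of our upper bound. We claim no priority on that learning problem, and we have not made a detailed comparison with their techniques.

Our proofs also use the method of Frank and Wolfe [1956], the local simulation of an iterative algorithm [Parnas and Ron, 2007], the link between exponential moments and transport [Bobkov and Götze, 1999], and the uncertainty principle of Donoho and Stark [1989].

## 3 Background

Similarity is measured by a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and dual unit ball $K$. We write $|\cdot|$ for the Euclidean norm. The *Banach–Mazur distance* $\Delta$ is the least number such that, in suitable linear coordinates,
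$$\|v\|\le |v|\le \Delta\|v\|\qquad\text{for all }v.$$
We work in these coordinates, so $\|w\|_*\le\Delta|w|$. Weighted $L^2$ metrics and Mahalanobis metrics have $\Delta=1$. A weighted $L^p$ metric with positive weights has $\Delta=d^{|1/p-1/2|}$.

The labels are $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$. A *model* $h$ assigns to each $x$ a distribution $h(x)$ on $\mathcal Y$, and $h[S]$ is the function $x\mapsto h(x)[S]$. All functions and algorithms are measurable, and $c,C$ denote positive universal constants.

**Definition 1 (Individual fairness [Dwork et al., 2012]).** A model $h$ is *fair* if $\mathrm{TV}(h(x),h(x'))\le\|x-x'\|$ for all $x,x'$. Equivalently, $h[S]$ is 1-Lipschitz under $\|\cdot\|$ for every $S\subseteq\mathcal Y$.

Given a population $X\sim\mu$ and a loss function $\ell:\mathbb R^d\to[0,1]^m$, let
$$\mathrm{Loss}(h)=\mathbb E\langle\ell(X),h(X)\rangle,\qquad \mathrm{opt}=\inf_{h\text{ fair}}\mathrm{Loss}(h).$$
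A black-box classifier $f$ gives the loss $\ell(x)[y]=\mathbf 1[y\ne f(x)]$. A black box that estimates class probabilities gives the estimated misclassification loss.

**Definition 2 (Post-processor).** An $N$-query *post-processor* is a randomized algorithm that receives $x$, queries $\ell$ at no more than $N$ points, and outputs a label. The law of this label defines a model $h_\ell$. The post-processor is *$\epsilon$-optimal* for $\mu$ if, for every $\ell$, the model $h_\ell$ is fair and $\mathrm{Loss}(h_\ell)\le\mathrm{opt}+\epsilon$.

A post-processor may depend on $\mu$ in any way. Ours needs only a *denoiser*, which on input $w$ samples $X$ conditionally on $X+sZ=w$, for one noise level $s$. Here and below, $Z,Z_0,Z_1,\dots$ are independent standard Gaussian vectors.

**Definition 3 (Regular population).** A population is *$\kappa$-regular* if it has a density $e^{-V}$ such that $\nabla V$ is $\kappa$-Lipschitz in the Euclidean norm. When $\Delta=1$, we require only that $V(x)+\kappa|x|^2/2$ be convex, with the value $+\infty$ allowed.

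Thus, for Euclidean metrics, every log-concave density is 0-regular, whatever its scale or covariance.

We write $G_s\phi(x)=\mathbb E\,\phi(x+sZ)$ and use the following standard facts.

* **(F1)** For bounded $\phi$, the function $G_s\phi$ is smooth and $\nabla G_s\phi(x)=\mathbb E[\phi(x+sZ)Z]/s$. If $0\le\phi\le1$, the first and second derivatives of $G_s\phi$ along a Euclidean unit vector are bounded by $1/s$ and $1/s^2$.
* **(F2)** (Gaussian concentration.) If $F$ is $A$-Lipschitz in the Euclidean norm, then $\mathbb E e^{F(Z)-\mathbb EF(Z)}\le e^{A^2/2}$.
* **(F3)** (Change of measure.) $\mathbb E_{Q}F\le\log\mathbb E_Pe^F+\mathrm{KL}(Q\,\|\,P)$.
* **(F4)** [Brascamp and Lieb, 1976.] If a density $e^{-U}$ has $U(x)-|x|^2/(2A)$ convex, then every Euclidean 1-Lipschitz function has variance at most $A$ under it.

The *Gaussian cotype-2 constant* of a norm is the least $A$ such that $\sum_i\|v_i\|^2\le A^2\,\mathbb E\|\sum_ig_iv_i\|^2$ for all finite sequences $(v_i)$, where the $g_i$ are independent standard normals. Let $\Gamma$ be the larger of these constants for $\|\cdot\|$ and $\|\cdot\|_*$.

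* **(F5)** $\Delta\le C\,\Gamma^2\log(2\Delta)$.

Fact (F5) combines three results. The distance $\Delta$ is at most the product of the type-2 and cotype-2 constants [Kwapień, 1972]. The type-2 constant is at most the $K$-convexity constant times the cotype-2 constant of the dual [Tomczak-Jaegermann, 1989]. The $K$-convexity constant is at most $C\log(2\Delta)$ [Pisier, 1989].

## 4 Audited Smoothing

**Theorem 1 (Optimal post-processing).** *For every norm, every $\kappa$-regular population and every $\epsilon\in(0,1)$, there is an $\epsilon$-optimal post-processor whose number of queries and denoiser calls is at most*
$$\exp\big(\mathrm{poly}(m,\kappa,1/\epsilon)\big)\quad\text{if }\Delta=1,\qquad\quad (2d)^{\mathrm{poly}(\Delta,m,\kappa,1/\epsilon)}\quad\text{in general.}$$
*Its queries are nonadaptive. It remains exactly fair if the denoiser is replaced by any other fixed Markov kernel.*

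Throughout this section, we fix
$$\eta=\frac{\epsilon}{10},\qquad \sigma=\frac{\eta}{2m\sqrt{\Delta(1+\kappa)}},\qquad \theta=\Big(\frac{\eta\sigma}{3\Delta}\Big)^2,\qquad \lambda=m\Big(\frac{32\Delta}{\theta\sigma\eta}\Big)^2 .$$
Note that $\lambda=\mathrm{poly}(\Delta,m,\kappa,1/\epsilon)$ and $\theta\lambda\ge 1000\,m\Delta/(\sigma\eta^2)$.

### 4.1 Fairness Scores

We first replace the infinitely many fairness constraints by a local statistic. Given $x$, an integer $n$ and $\tau\in(0,\sigma]$, put
$$Y=x+\sigma Z_0,\qquad W_i=Y+\tau Z_i\quad(1\le i\le n),\qquad s^2=\sigma^2+\tau^2. \tag{1}$$
For a function $a(p;z)$ of $p\in[0,1]^n$ and $z\in(\mathbb R^d)^n$, and for $\phi:\mathbb R^d\to[0,1]$, let
$$M_\phi(x)=\mathbb E\exp a\big(\phi(W_1),\dots,\phi(W_n);Z_1,\dots,Z_n\big).$$

**Definition 4 (Score).** A tuple $(n,\tau,a,B)$ with $1\le B\le e^{\lambda/2}$ is a *score* if the following hold.

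* **(S1)** For each $z$, the function $a$ is convex and differentiable in $p$, with $|a|\le\lambda$, $\|\nabla a\|_1\le2\lambda$, and $\|\nabla a(p)-\nabla a(p')\|_1\le2\lambda\|p-p'\|_\infty$.
* **(S2)** If $\phi$ is 1-Lipschitz under $\|\cdot\|$, then $M_\phi\le B$ everywhere.
* **(S3)** For all $\phi$ and $x$, if $M_\phi(x)\le Be^{\theta\lambda}$, then $\|\nabla G_s\phi(x)\|_*\le1+\eta$.

The exponential gap between (S2) and (S3) is what will make exact fairness possible. For Euclidean metrics two points suffice, and this is why the dimension disappears.

**Lemma 2.** *If $\Delta=1$, there is a score with $n=2$.*

*Proof.* Let $r=\eta\sigma^2$, $\tau^2=r/\lambda$, $a=\lambda(p_1-p_2)$ and $B=e^{\lambda r}$. Property (S1) is clear.

For (S2), condition on $Y$. Then $\lambda(\phi(W_1)-\phi(W_2))$ is a mean-zero, $\sqrt2\lambda\tau$-Lipschitz function of $(Z_1,Z_2)$. By (F2), $M_\phi\le e^{\lambda^2\tau^2}=B$.

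For (S3), take $|v|=r$, and shift $Z_1$ by $v/\tau$ and $Z_2$ by $-v/\tau$. The relative entropy of this shift is $r^2/\tau^2=\lambda r$. By (F3),
$$\lambda\big(G_s\phi(x+v)-G_s\phi(x-v)\big)\le\log M_\phi(x)+\lambda r\le\lambda(2r+\theta).$$
Taylor's theorem and (F1) give $2\langle\nabla G_s\phi(x),v\rangle\le2r+\theta+r^2/\sigma^2$. Hence
$$|\nabla G_s\phi(x)|\le1+\frac\theta{2r}+\frac r{2\sigma^2}\le1+\eta.\qquad\square$$

For other norms, we estimate the gradient itself.

**Lemma 3.** *For every norm, there is a score with $n=\lceil2\lambda d^2e^\lambda\rceil$.*

*Proof.* Let $\tau=\sigma$ and $B=3$. Define $Ap=(n\sigma)^{-1}\sum_ip_iz_i$ if $\sum_iz_iz_i^{\top}\preceq4nI$, and $A=0$ otherwise. Then $|Ap|\le2\|p\|_\infty/\sigma$. Set
$$a(p;z)=\tfrac14\lambda\sigma^2\,\mathrm{dist}(Ap,K)^2,$$
where the distance is Euclidean. This function is convex, and its gradient is $\frac12\lambda\sigma^2A^\top(Ap-\Pi_KAp)$, where $\Pi_K$ is the projection onto $K$. The map $I-\Pi_K$ is 1-Lipschitz and vanishes at $0$, so (S1) holds.

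Now let $p_i=\phi(W_i)$ and $z_i=Z_i$, and condition on $Y$. The vector $(n\sigma)^{-1}\sum_ip_iZ_i$ has mean $\nabla G_\sigma\phi(Y)$ and mean squared error at most $d/(n\sigma^2)$. Also, $\mathbb E\|n^{-1}\sum_iZ_iZ_i^\top-I\|_F^2=(d^2+d)/n$. By Chebyshev's inequality,
$$\Pr\Big[|Ap-\nabla G_\sigma\phi(Y)|>\frac1{\sigma\sqrt\lambda}\Big]\le\frac{d\lambda+d^2}{n}\le e^{-\lambda}. \tag{2}$$

If $\phi$ is 1-Lipschitz, then $\nabla G_\sigma\phi(Y)\in K$, so $a\le1/4$ outside the event in (2). Thus $M_\phi\le e^{1/4}+1\le3$, which is (S2).

The error in (2) never exceeds $3/\sigma$, so its mean is at most $3/(\sigma\sqrt\lambda)$. Under the hypothesis of (S3), Jensen's inequality gives $\mathbb Ea\le\log3+\theta\lambda$. Since $\nabla G_s\phi(x)=\mathbb E\nabla G_\sigma\phi(Y)$ and $\theta\lambda\ge1000$,
$$\mathrm{dist}(\nabla G_s\phi(x),K)\le\frac2\sigma\sqrt{\theta+\frac{\log3}\lambda}+\frac3{\sigma\sqrt\lambda}\le\frac{3\sqrt\theta}\sigma=\frac\eta\Delta .$$
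This implies (S3). $\square$

Fix a score. For a tuple $P=(P_1,\dots,P_n)$ of distributions on $\mathcal Y$, define
$$\psi(P;z)=2^{-m}\sum_{S\subseteq\mathcal Y}\exp a\big(P_1[S],\dots,P_n[S];z\big)\in[e^{-\lambda},e^\lambda].$$
This function is convex in $P$. Measure the distance between tuples by $\max_i\|P_i-P_i'\|_1$. By (S1), $\psi$ is $2\lambda e^\lambda$-Lipschitz, and each of its partial derivatives is bounded by $2\lambda e^\lambda$ and is $6\lambda^2e^\lambda$-Lipschitz.

Along a segment $t\mapsto P+t(P'-P)$, property (S1) also gives $|\psi'|\le2\lambda\psi$ and, almost everywhere, $\psi''\le6\lambda^2\psi$. Therefore
$$\psi(t)\le\psi(0)+t\psi'(0)+6\lambda^2t^2\psi(0)\qquad\text{for }0\le t\le1/(3\lambda). \tag{3}$$

### 4.2 Boosting

Take $x=X\sim\mu$ in (1). We minimize the convex objective
$$\Phi(u)=\mathrm{Loss}(G_su)+\frac\eta B\,\mathbb E\,\psi\big(u(W_1),\dots,u(W_n);Z_1,\dots,Z_n\big)$$
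over all models $u$. By (S2), the second term is at most $\eta$ when $u$ is fair.

Let $I$ be an independent uniform index in $\{1,\dots,n\}$ and let $W=W_I$. The derivative of $\Phi$ at $u$ in the direction $u'-u$ is $\mathbb E\langle g_u(W),u'(W)-u(W)\rangle$, where
$$g_u(w)=\mathbb E\Big[\ell(X)+\frac{\eta n}B\nabla_{P_I}\psi\big(u(W_1),\dots,u(W_n);Z_1,\dots,Z_n\big)\ \Big|\ W=w\Big]. \tag{4}$$
We can sample from the conditional law in (4). The denoiser supplies $X$, the law of $Y$ given $X$ and $W$ is an explicit Gaussian, $Z_I=(w-Y)/\tau$, and the other $Z_i$ with $i\geq1$ are fresh.

Set
$$\gamma=\frac\eta{6\lambda^2},\qquad T=\Big\lceil\frac2\gamma\log\frac2\eta\Big\rceil,\qquad R=\big\lceil(18n^2m^2\lambda^2e^\lambda/\eta)^2\big\rceil.$$
We define procedures $\mathrm{Sample}_t$ recursively, and let $u_t(w)$ be the exact law of the output of $\mathrm{Sample}_t(w)$. Every call uses fresh randomness.

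> **Algorithm 1 (Local boosting).** $\mathrm{Sample}_0(w)$ returns label 1. $\mathrm{Sample}_{t+1}(w)$ proceeds as follows.
>
> 1. With probability $1-\gamma$, return $\mathrm{Sample}_t(w)$.
> 2. Otherwise, draw $R$ independent samples from the conditional law in (4).
> 3. Evaluate the integrand of (4) on each sample, replacing every $u(W_i)$ by the empirical distribution of $R$ calls to $\mathrm{Sample}_t(W_i)$.
> 4. Average the results to obtain $\hat g\in\mathbb R^m$, and return the first label that minimizes $\hat g[y]$.

**Lemma 4.** *For every fair model $u^*$, we have $\Phi(u_T)\le\mathrm{Loss}(G_su^*)+4\eta$.*

*Proof.* In step 3, the empirical tuple is at expected distance at most $nm/\sqrt R$ from $(u_t(W_i))_i$. So each coordinate of $\hat g$, as an estimate of $g_{u_t}(w)$, has bias at most $6n^2m\lambda^2e^\lambda/\sqrt R$. Its standard deviation is at most $3n\lambda e^\lambda/\sqrt R$. Summing over coordinates gives $\mathbb E\|\hat g-g_{u_t}(w)\|_\infty\le\eta/2$.

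Let $e_t(w)$ be the law of the label returned in step 4. It follows that
$$\langle g_{u_t}(w),e_t(w)\rangle\le\min_yg_{u_t}(w)[y]+\eta\le\langle g_{u_t}(w),u^*(w)\rangle+\eta .$$
By convexity, the derivative of $\Phi$ at $u_t$ in the direction $e_t-u_t$ is at most $\Phi(u^*)-\Phi(u_t)+\eta$. Now $u_{t+1}=(1-\gamma)u_t+\gamma e_t$, and the loss is linear and nonnegative. Hence (3) yields
$$\Phi(u_{t+1})\le\Phi(u_t)+\gamma\big(\Phi(u^*)-\Phi(u_t)+\eta\big)+\gamma\eta\,\Phi(u_t).$$
Both $u_0$ and $u^*$ are fair, so $\Phi(u_0)\le1+\eta$ and $\Phi(u^*)\le\mathrm{Loss}(G_su^*)+\eta$. Solving the recurrence and using $\eta\le1/10$,
$$\Phi(u_T)\le e^{-\gamma T/2}(1+\eta)+\frac{\mathrm{Loss}(G_su^*)+2\eta}{1-\eta}\le\mathrm{Loss}(G_su^*)+4\eta.\qquad\square$$

### 4.3 Auditing

Write $u=u_T$. Lemma 4 controls the score on average, but fairness must hold everywhere. We switch the model off where the score is large. To keep the switch from causing unfairness of its own, we randomize its threshold on a logarithmic scale.

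A *test* at $x$ draws the points in (1) and estimates each $u(W_i)$ by $R$ calls to $\mathrm{Sample}_T(W_i)$. It evaluates $\psi$ on these estimates and fails with probability $e^{-\lambda}\psi/2$. Let $J=\lfloor\theta\lambda/2\rfloor$ and $n_0=\lceil2e^{\lambda-\theta\lambda/2}/B\rceil$.

> **Algorithm 2 (Audited smoothing).** On input $x$:
>
> 1. Draw a candidate label from $\mathrm{Sample}_T(x+sZ)$.
> 2. Choose $j$ uniformly from $\{1,\dots,J\}$, and run $2^jn_0$ independent tests at $x$.
> 3. If all tests pass, return the candidate with probability $1/(1+2\eta)$. In every other case, return label 1.

**Lemma 5.** *The model $h$ computed by Algorithm 2 is fair, whatever $u$ is. If $\Phi(u)\le2$, then $\mathrm{Loss}(h)\le\mathrm{Loss}(G_su)+3\eta$.*

*Proof.* A test fails with probability $b(x)=e^{-\lambda}\hat M(x)/2\le1/2$, where $\hat M(x)$ is the mean of the computed value of $\psi$. Let $M=2^{-m}\sum_SM_{u[S]}$. Convexity of $\psi$ gives $\hat M\ge M$, and its Lipschitz bound gives $\hat M\le M+1$. The quantity rounded up in $n_0$ is at least 1, so
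$$e^{-\theta\lambda/2}\hat M/B\le n_0b\le2e^{-\theta\lambda/2}\hat M/B. \tag{5}$$
All tests pass with probability $\chi=J^{-1}\sum_{j=1}^J(1-b)^{2^jn_0}$.

We first show that $\chi$ varies slowly. Conditioning on $Y$ shows that $\hat M=G_\sigma F$ for some $F$ with values in $[e^{-\lambda},e^\lambda]$. By (F1), $\sigma\nabla\log b(x)$ is the mean of $Z$ under the Gaussian law reweighted by $F(x+\sigma Z)$. That law has relative entropy at most $2\lambda$. Applying (F3) to $2\sqrt\lambda\langle e,Z\rangle$ for Euclidean unit vectors $e$ gives
$$|\nabla\log b|\le2\sqrt\lambda/\sigma.$$
Put $t_j=2^jn_0b$. Since $te^{-t}\le2(e^{-t/2}-e^{-t})$ for $t\ge0$,
$$b\,\Big|\frac{d\chi}{db}\Big|\le\frac2J\sum_{j=1}^Jt_je^{-t_j}\le\frac4J\sum_{j=1}^J\big(e^{-t_{j-1}}-e^{-t_j}\big)\le\frac4J .$$
As $J\ge\theta\lambda/4$, we obtain $\|\nabla\chi\|_*\le32\Delta/(\theta\sigma\sqrt\lambda)\le\eta$.

Next, we claim that $\chi\,\|\nabla G_su[S]\|_*\le1+\eta$ at every $x$ and for every $S$. If $M_{u[S]}(x)\le Be^{\theta\lambda}$, this follows from (S3). Otherwise, (5) gives $n_0b\ge2^{-m}e^{\theta\lambda/2}\ge\Delta/\sigma$, so $\chi\le e^{-n_0b}\le\sigma/\Delta$. The claim then holds because $\|\nabla G_su[S]\|_*\le\Delta/\sigma$ by (F1).

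If $1\notin S$, then $h[S]=\chi\,G_su[S]/(1+2\eta)$, and the product rule gives $\|\nabla h[S]\|_*\le1$. The remaining sets are complements of these, so $h$ is fair.

Finally, $\Phi(u)\le2$ implies $\mathbb E\hat M(X)\le2B/\eta+1\le3B/\eta$. By (5),
$$\mathbb E[1-\chi(X)]\le2^Jn_0\,\mathbb E\,b(X)\le(6/\eta)\,e^{-\theta\lambda/7}\le\eta.$$
Thus the candidate label is discarded with probability at most $3\eta$. $\square$

### 4.4 Comparison with the Best Fair Model

So far we have assumed nothing about the population. Lemmas 4 and 5 show that, for any $\mu$, we compete with every fair model that sees its input through noise of scale $s$. Regularity ensures that this noise costs little.

**Lemma 6.** *If $\mu$ is $\kappa$-regular and $h^*$ is fair, then there is a fair $u^*$ with $\mathrm{Loss}(G_su^*)\le\mathrm{Loss}(h^*)+2\eta$.*

*Proof.* Let $W=X+sZ$ and $\bar u(w)=\mathbb E[h^*(X)\mid W=w]$. The conditional density of $X$ is proportional to $\exp(-V(x)-|x-w|^2/(2s^2))$. Since $\kappa s^2\le1/2$, it satisfies (F4) with $A=s^2/(1-\kappa s^2)\le4\sigma^2$.

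Fix $S$ and let $\phi=h^*[S]$, which is 1-Lipschitz under both $\|\cdot\|$ and $|\cdot|$. If $\Delta=1$, differentiating in $w$ gives
$$\nabla\bar u[S](w)=s^{-2}\,\mathrm{Cov}(\phi(X),X\mid W=w).$$
By Cauchy–Schwarz and (F4), this vector has length at most $A/s^2\le1+\eta$.

For a general norm, we substitute $x=w+t$ before differentiating, which gives
$$\nabla\bar u[S](w)=\mathbb E[\nabla\phi(X)\mid W=w]-\mathrm{Cov}(\phi(X),\nabla V(X)\mid W=w).$$
The first term lies in $K$, and the second has Euclidean length at most $\kappa A$. So the dual norm is at most $1+\Delta\kappa A\le1+\eta$.

In both cases, the model $u^*$ that follows $\bar u$ with probability $1/(1+\eta)$ and otherwise returns label 1 is fair. By (F4) again, $\mathbb E|\bar u(W)[y]-h^*(X)[y]|\le2\sigma$ for each $y$. Therefore
$$\mathrm{Loss}(G_su^*)=\mathbb E\langle\ell(X),u^*(W)\rangle\le\mathrm{Loss}(h^*)+2m\sigma+\eta\le\mathrm{Loss}(h^*)+2\eta.\qquad\square$$

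*Proof of Theorem 1.* Lemma 5 gives fairness for any fixed denoising kernel. With the true denoiser, Lemma 4 gives $\Phi(u)\le2$. Since $\mathrm{Loss}(G_su)\le\Phi(u)$, Lemmas 4–6 then give $\mathrm{Loss}(h)\le\mathrm{opt}+9\eta$.

If $\mathrm{Sample}_t$ makes at most $N_t$ queries, then $N_0=0$ and $N_{t+1}\le R+nR^2N_t$. Algorithm 2 therefore makes at most
$$(1+2^Jn_0nR)(2nR^2)^T=(ne^\lambda)^{O(T)}$$
queries, each preceded by one denoiser call. No query location depends on an earlier answer from $\ell$. Substituting the value of $n$ from Lemma 2 or Lemma 3 completes the proof. $\square$

## 5 A Lower Bound for Every Norm

We now consider classifiers $f:\mathbb R^d\to\{0,1\}$, with disagreement with $f$ as the loss. We write $h_f(x)$ for the probability that the post-processor outputs 1. The parameters of Section 4 are no longer in force.

Let $\mathrm{bd}(f)$ be the probability that $f$ is nonconstant on the open unit $\|\cdot\|$-ball around $X$. The model
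$$x\mapsto\big(1-\mathrm{dist}_{\|\cdot\|}(x,f^{-1}(1))\big)_+ \tag{6}$$
is fair, and it equals $f(x)$ whenever $f$ is constant on the open unit ball around $x$. Hence $\mathrm{opt}\le\mathrm{bd}(f)$. In particular, every $\frac1{10}$-optimal post-processor satisfies conditions (a) and (b) below with $r=1/10$.

**Theorem 7 (Query lower bound).** *Let $0<r\le1$, and suppose that $\mathrm{TV}(\mu,\mu+v)\le1/10$ whenever $\|v\|\le r$, where $\mu+v$ is the translate of $\mu$. Suppose that an $N$-query post-processor satisfies, for every $f$,*

*(a) $|h_f(x)-h_f(x')|\le1/10$ whenever $\|x-x'\|\le r$, and*

*(b) $\mathrm{Loss}(h_f)\le\mathrm{bd}(f)+1/10$.*

*Then $N\ge c\exp(c\sqrt{r\Gamma})$.*

The proof has three steps. When $\Gamma$ is large, no noise can both hide small shifts and keep all linear measurements accurate. By duality, this yields a potential function that tells which of two nearby individuals issued a query. We use the potential to show different classifiers to the two individuals.

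### 5.1 Limits of Smoothing Distributions

For a density $q$, let $H(q,v)=1-\int\sqrt{q(t)q(t+v)}\,dt$. For finitely supported $q$, we replace the integral by a sum. This squared Hellinger distance is convex in $q$, even in $v$, and at most $\mathrm{TV}(q,q+v)$. It does not increase under convolution, and its square root is subadditive in $v$.

**Lemma 8.** *Let $t$ have density $q$, and let $\alpha,L>0$. Suppose that $H(q,v)\le1/20$ for all $\|v\|\le\alpha$, and that $\mathbb E\min(1,|\langle w,t\rangle|/L)\le1/20$ for all $w\in K$. Then $\Gamma\le800L/\alpha$.*

*Proof.* Let $\xi$ have density $|\widehat{\sqrt q}|^2$, using the unitary Fourier transform. By Plancherel's theorem, $H(q,v)=\mathbb E[1-\cos\langle\xi,v\rangle]$. We have $\int_0^1(1-\cos(ay))\,da\ge1/2$ when $|y|\ge2$. Hence, for $\|v\|=\|w\|_*=1$,
$$\Pr[|\langle\xi,v\rangle|>2/\alpha]\le\tfrac1{10},\qquad\Pr[|\langle w,t\rangle|>L]\le\tfrac1{10}. \tag{7}$$

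Suppose in addition that $\langle w,v\rangle=1$, and let $A,A'>0$ satisfy $AA'=1/50$. On $L^2(\mathbb R^d)$, let $P$ be multiplication by $\mathbf 1[|\langle w,t\rangle|\le A]$, and let $Q$ be the Fourier multiplier $\mathbf 1[|\langle\xi,v\rangle|\le A']$. Both projections act separately on each line parallel to $v$. On such a line, $PQ$ has squared Hilbert–Schmidt norm $2AA'/\pi<1/64$. So $\|P+Q\|_{\rm op}\le1+\|PQ\|_{\rm op}\le9/8$. Testing on $\sqrt q$ gives
$$\Pr[|\langle w,t\rangle|\le A]+\Pr[|\langle\xi,v\rangle|\le A']\le9/8.$$
Every unit $v$ has such a partner $w$, and conversely. Together with (7), this shows that, for all unit $v$ and $w$,
$$\Pr[|\langle\xi,v\rangle|\le1/(50L)]\le\tfrac14,\qquad\Pr[|\langle w,t\rangle|\le\alpha/100]\le\tfrac14.$$

Let $\Lambda=100L/\alpha$. Take $\zeta=50L\xi$ for the given norm, and $\zeta=100t/\alpha$ for its dual. In either space, writing $\|\cdot\|$ for the norm of that space, every $v\ne0$ satisfies
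$$\Pr[|\langle\zeta,v\rangle|\le\|v\|]\le\tfrac14,\qquad\Pr[|\langle\zeta,v\rangle|>\Lambda\|v\|]\le\tfrac1{10}.$$

Let $\sum_i\|v_i\|^2=1$, and let $G=\sum_ig_iv_i$ be independent of $\zeta$. By the first bound and Markov's inequality, $\sum_i\langle\zeta,v_i\rangle^2\ge1/2$ with probability at least $1/2$. On that event, $\langle\zeta,G\rangle$ is conditionally normal with variance at least $1/2$, so it exceeds $1/4$ in absolute value with probability at least $0.7$. The second bound now gives
$$\Pr[\|G\|\ge1/(4\Lambda)]\ge0.35-0.1=\tfrac14.$$
Thus $\mathbb E\|G\|^2\ge(8\Lambda)^{-2}$, and both cotype constants are at most $8\Lambda$. $\square$

### 5.2 A Potential Function

Let $k=\lfloor\sqrt{r\Gamma}/1000\rfloor$ and $L=1000k$, and assume for now that $k\ge1$. The next lemma amplifies the constant-size obstruction of Lemma 8 into an exponential one.

**Lemma 9.** *There are a distribution $\nu$ on $K$, a symmetric random vector $v$ with $\|v\|\le r$, and a measurable $\rho:\mathbb R^d\to[0,\infty)$ with the following property. Let $\omega(t)=\mathbb E_{w\sim\nu}\min(1,|\langle w,t\rangle|/L)$. Whenever $\omega(t)\le0.015$,*
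$$\Pr[\rho(t+v)\ge\rho(t)]\le0.99^k .$$

*Proof.* Let $\alpha=r/k$, so that $800L/\alpha<\Gamma$. Let $\mathcal N$ be a finite symmetric $(10^{-4}/d)$-net of the $\|\cdot\|$-ball of radius $\alpha$, contained in that ball. We claim that every finitely supported distribution $q$ satisfies
$$\max_{e\in\mathcal N,\ w\in K}\Big(H(q,e)+\mathbb E_{t\sim q}\min(1,|\langle w,t\rangle|/L)\Big)\ge0.04. \tag{8}$$

Suppose not, and let $\tilde q$ be the convolution of $q$ with the uniform distribution on the unit ball. A shift by $e'$ changes that uniform distribution by at most $d\|e'\|$ in total variation. Hence $H(\tilde q,e)\le(0.2+0.01)^2<1/20$ for all $\|e\|\le\alpha$. The second term in (8) is at most $0.04+1/L<1/20$ for $\tilde q$. This contradicts Lemma 8, proving (8).

The expression in (8) is convex in $q$ and continuous on the compact set $\mathcal N\times K$. By the minimax theorem [Fan, 1953], a single distribution on $\mathcal N\times K$ makes its expectation at least $0.04$ for all $q$. Let $\nu$ be the second marginal, and let $e$ follow the first. We may symmetrize $e$, because $H$ is even.

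Let $U=\{t:\omega(t)\le0.02\}$. If $q$ is supported on $U$, then $\mathbb EH(q,e)\ge0.02$, that is,
$$\sum_t\sqrt{q(t)}\;\mathbb E\sqrt{q(t+e)}\le0.98.$$
Consider the transition operator of the random walk with steps $e$, killed on leaving $U$. It is symmetric with nonnegative entries, so this inequality bounds its norm on $\ell^2(U)$ by $0.98$.

Let $p_j(t)$ be the probability that the walk started at $t$ is in $U$ at all times $0,\dots,j$. The walk has at most $(j+1)^{|\mathcal N|}$ possible positions at time $j$. By Cauchy–Schwarz, $p_j(t)\le0.98^j(j+1)^{|\mathcal N|/2}$. Therefore
$$\rho(t)=\sum_{j\ge0}0.99^{-j}p_j(t)$$
is finite everywhere. For $t\in U$, we have $\rho(t)\ge1$ and $\mathbb Ep_j(t+e)=p_{j+1}(t)$, so $\mathbb E\rho(t+e)\le0.99\,\rho(t)$.

Let $v$ be the sum of $k$ independent steps. Each partial sum has norm at most $r\le1$, and so changes $\omega$ by at most $1/L\le0.001$. If $\omega(t)\le0.015$, the walk thus stays in $U$ for all $k$ steps, and $\mathbb E\rho(t+v)\le0.99^k\rho(t)$. Markov's inequality finishes the proof. $\square$

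### 5.3 The Hard Classifiers

*Proof of Theorem 7.* Applying (b) to the two constant classifiers shows that $N\ge1$. This settles the case $k=0$, so assume $k\ge1$.

A *cell* is a set
$$C=\{z:\langle w_i,z\rangle-c_i\in[0,L]\text{ for }i=1,\dots,k\}.$$
Give the parameters $(w_i,c_i)_{i\le k}$ the measure $(\nu\otimes\mathrm{Leb}/L)^{\otimes k}$. The cells containing a point $x$ have total measure 1, and so define a probability distribution $\mathcal C_x$. For $C\sim\mathcal C_x$,
$$\Pr[x+t\in C]=(1-\omega(t))^k. \tag{9}$$

Let $f$ be the indicator of the union of a Poisson process of cells with this intensity. Almost surely, only finitely many of these cells meet any bounded set. If $f$ is nonconstant on a unit ball, then some cell meets the ball without containing it. Hence
$$\mathbb E\,\mathrm{bd}(f)\le(1+2/L)^k-(1-2/L)^k\le0.005. \tag{10}$$

Draw $x\sim\mu$ and $C\sim\mathcal C_x$ independently of $f$, and let $f^+=\max(f,\mathbf 1_C)$. With probability $1/e$, no cell of the process contains $x$, and with probability $1/e$, exactly one does. In the second case, the process is distributed as in the first case with an independent cell from $\mathcal C_x$ added. Counting only the loss from these two cases,
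$$\mathbb E\,\mathrm{Loss}(h_f)\ge\mathbb E\Big[\mathbf 1[f(x)=0]\,\big(h_f(x)+1-h_{f^+}(x)\big)\Big]. \tag{11}$$

We show that the post-processor cannot respond much to the added cell. Draw $v$ from Lemma 9, independently of everything else, and set $x'=x+v$. Define
$$D=\{z:\ \omega(z-x')\le0.01\ \text{ and }\ \rho(z-x')\ge\rho(z-x)\}.$$
Let $f^\circ$ equal $f$ on $D$ and $f^+$ elsewhere. Applying (a) to $f^\circ$ and to $f$ gives
$$h_{f^+}(x)-h_f(x)\le0.2+E_1+E_2, \tag{12}$$
where $E_1=|h_{f^+}(x)-h_{f^\circ}(x)|$ and $E_2=|h_{f^\circ}(x')-h_f(x')|$. We bound both terms for each fixed $f$. In doing so, we use that two runs with the same input and the same randomness coincide unless one of them queries a point where the two oracles differ.

*The term $E_1$.* Consider the run on input $x$ with oracle $f^+$. It is independent of $v$. A query $z$ can lie in $D$ only if $t=z-x$ satisfies $\omega(t)\le0.011$ and $\rho(t-v)\ge\rho(t)$. By Lemma 9 and the symmetry of $v$, this has probability at most $0.99^k$. So $\mathbb EE_1\le N\,0.99^k$.

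*The term $E_2$.* First consider a different law for the same variables. Draw $x'\sim\mu$, then draw $C\sim\mathcal C_{x'}$ and $v$ independently, and put $x=x'-v$. Given $x'$, the run on input $x'$ with oracle $f$ is independent of $(C,v)$. The oracles $f$ and $f^\circ$ differ only on $C\setminus D$. For a query $z$, put $t=z-x'$.

* If $\omega(t)>0.01$, then $z\in C$ has probability at most $0.99^k$ by (9).
* If $\omega(t)\le0.01$, then $z\notin D$ requires $\rho(t+v)>\rho(t)$. This has probability at most $0.99^k$ by Lemma 9.

So $\mathbb EE_2\le N\,0.99^k$ under the new law.

We now compare the two laws. Given $v$, the distributions of $x$ differ by at most $0.1$ in total variation, by the hypothesis on $\mu$. Given $v$ and $x$, the distributions $\mathcal C_x$ and $\mathcal C_{x'}$ differ by $1-(1-\omega(v))^k\le k/L=0.001$. Under the original law, we therefore have $\mathbb EE_2\le0.101+N\,0.99^k$.

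Combining these bounds with (b), (10), (11) and (12),
$$0.105\ge\mathbb E\,\mathrm{Loss}(h_f)\ge\frac{0.8}{e}-0.101-2N\,0.99^k .$$
Thus $N\ge0.04\cdot0.99^{-k}$. Since $k\ge\sqrt{r\Gamma}/2000$, the theorem follows. $\square$

## 6 Consequences for the Choice of Metric

The two bounds apply to a common population, and together they identify the parameter that controls the problem.

**Theorem 10 (Characterization).** *For a norm on $\mathbb R^d$, let $N^*$ be the least number of queries of a $\frac1{10}$-optimal post-processor for two labels and the population $\mathcal N(0,\Delta^2I)$. Then*
$$c\exp\Big(c\Big(\frac{\Delta}{\log2\Delta}\Big)^{1/4}\Big)\ \le\ N^*\ \le\ \exp\big((2\Delta)^C\log2d\big).$$
*For a weighted $L^p$ metric with positive weights, $N^*\le C$ if $p=2$, and for all $1\le p\le\infty$,*
$$N^*\ge c\exp\Big(\frac{c\,d^{|1/p-1/2|/2}}{(\log2d)^{1/4}}\Big).$$

*Proof.* The population is 1-regular, so Theorem 1 gives the upper bounds. It also satisfies $\mathrm{TV}(\mu,\mu+v)\le|v|/\Delta\le\|v\|$. Theorem 7 with $r=1/10$, together with (F5), gives the first lower bound.

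A weighted $L^p$ space is isometric to $\ell_p^d$. Let $q\ge2$ be the larger of $p$ and its conjugate exponent. We have $\mathbb E\|Z\|_q^2\le d^{2/q}\,\mathbb E\|Z\|_\infty^2\le Cd^{2/q}\log2d$. Testing the cotype inequality on the coordinate vectors gives
$$\Gamma\ge c\,d^{|1/p-1/2|}/\sqrt{\log2d}, \tag{13}$$
and Theorem 7 gives the second lower bound. $\square$

For the standard $L^p$ metric with $p\le2$, the standard Gaussian population also satisfies the hypothesis of Theorem 7. In particular, $L^1$ fairness with standard Gaussian features requires $\exp(\tilde\Omega(d^{1/4}))$ queries. Relaxing fairness helps little. If the output need only be fair under $A\|\cdot\|$ for some $A\ge1$, then Theorem 7 with $r=1/(10A)$ still gives $c\exp(c\sqrt{\Gamma/A})$.

Our last result shows that the assumption on the population cannot be removed from Theorem 1.

**Theorem 11.** *For every $d$, there is a population in $\mathbb R^{d^2}$ for which every $\frac1{10}$-optimal post-processor under the Euclidean metric needs $c\exp\big(c(d/\log2d)^{1/4}\big)$ queries.*

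*Proof.* Let $\mu$ be uniform on $[0,1]^d$, so that $\mathrm{TV}(\mu,\mu+v)\le\|v\|_1$. Define $\varphi:\mathbb R^d\to\mathbb R^{d^2}$ by
$$\varphi(x)_{ij}=\sqrt{2/d}\,\min\big(1,(d\,x_i-j)_+\big),\qquad 1\le i\le d,\quad 0\le j<d.$$
Then $|\varphi(x)-\varphi(x')|^2\le2\|x-x'\|_1$ for all $x,x'$.

Now let $x,x'$ lie in the cube. For each $i$, the absolute differences $\delta_j$ of the $d$ clipped terms sum to $d|x_i-x_i'|$. At most two of them lie outside $\{0,1\}$, and $\delta_j^2\ge\delta_j-1/4$. Hence
$$|\varphi(x)-\varphi(x')|^2\ge2\|x-x'\|_1-1. \tag{14}$$
The linear map $\pi(z)_i=\sum_jz_{ij}/\sqrt{2d}$ inverts $\varphi$ on the cube.

Take a $\frac1{10}$-optimal Euclidean post-processor for the population $\varphi(X)$. Given $f$ and $x$, run it on input $\varphi(x)$ with oracle $f\circ\pi$. The resulting algorithm satisfies (a) for the $L^1$ norm with $r=1/200$.

By (14), points of the cube at $L^1$ distance at least 1 have images at Euclidean distance at least 1. So the Euclidean version of (6), built from the set $\varphi(f^{-1}(1)\cap[0,1]^d)$, has loss at most $\mathrm{bd}(f)$. This gives (b), and Theorem 7 with (13) completes the proof. $\square$

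Two quantitative questions remain open. The exponents of $\Delta$ in Theorem 10 do not match. Also, the polynomial in the exponent of Theorem 1 has high degree, so Algorithm 2 is not practical as stated, and we do not know whether $\mathrm{poly}(1/\epsilon)$ adaptive queries suffice for Euclidean metrics.
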